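# A Global Positively Scale-Invariant Space for ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. [1] measure the flatness of a ReLU network with $m$ weights and $H$ hidden neurons in $m-H$ positively scale-invariant (PSI) variables, the values of basis paths. These variables describe the network only while certain weights keep their signs, and the output can have poles in them. We ask whether $m-H$ continuous PSI-variables can represent all networks of an architecture at once.

For nonnegative inputs the answer is yes, on every feedforward architecture. We construct a continuous PSI map from the whole weight space **onto** a Euclidean space of dimension $m-H$. The output is globally Lipschitz in the new variables, with $\ell_1$ constant at most seven times the depth for inputs in the unit cube. The map takes linear time and commutes with permutations of neurons. It yields a PSI-flatness that is finite at every network and every radius, and an invariant PAC-Bayes bound with a closed-form KL term. Finally, the condition on the inputs cannot be dropped. With one hidden layer, one output and inputs ranging over $\mathbb R^d$, $d\ge3$, exactly $m-H+1$ variables are needed.

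## 1 Introduction

Rescaling a hidden neuron changes the usual measures of flatness without changing the network function [2]. Yi et al. [1] therefore define flatness in variables that are invariant under rescaling and determine the function. They use the basis path values of Meng et al. [3]. There are $m-H$ of these, so each rescaling symmetry removes one parameter.

Their results carry a standing restriction: the free skeleton weights must not change sign. Their PSI space is thus a collection of charts indexed by signs. This matters for flatness, which is measured over balls and Gaussian perturbations. A small ball can reach a pole of the output, and a Gaussian perturbation can have infinite expected loss. It is natural to ask:

> *Can $m-H$ continuous PSI-variables determine the network function on the entire weight space, so that every point of $\mathbb R^{m-H}$ is a network?*

There is a reason to doubt it. Removing the scale of a neuron leaves its incoming weights on a sphere, and a sphere has no global chart.

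We show that the answer is nevertheless yes for nonnegative inputs. The construction uses a property of ReLU besides homogeneity. A neuron with nonnegative inputs and nonpositive incoming weights never fires. The sphere can be cut open along this region without losing information about the function. It remains to make these cuts continuously throughout the network, and to keep errors from growing exponentially with depth.

Theorem 4.1 does both. Section 5 derives bounds on the resulting flatness. Section 6 treats inputs of both signs, for which a degree argument shows that $m-H$ variables can fail to suffice.

### 1.1 Related Work

The closest work uses path values. The vector of all path values [8] has dimension exponential in the depth. Gonon et al. [4] prove that the output is Lipschitz in this vector for pairs of networks with the same signs, and show that a sign condition is necessary for it. Rouchouse et al. [5] append the signs, which gives a discontinuous representation. They prove PAC-Bayes bounds in such lifted spaces, but find the lifted KL term intractable in general.

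Balanced weights give a continuous model of the quotient by rescaling, as a singular subset of $\mathbb R^m$ [6]. General constructions of separating invariants use about twice the dimension [7]. Other invariant notions of flatness adapt the perturbation to the weights [9, 10]. We know of no earlier continuous invariant representation of all networks by $m-H$ variables, with or without a Lipschitz bound.

Several ingredients come from elsewhere. Our flows are a signed, one-sided variant of the synaptic flows of Tanaka et al. [11] and the path normalization of Barron and Klusowski [12]. The threshold in Lemma 4.1 is the one used to project onto a simplex [13]. Neurons that never fire are a known source of non-identifiability [14]. Reading shallow neurons from the kinks of the function is standard [8].

## 2 Background

### 2.1 ReLU Networks and PSI-variables

Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. An architecture is a finite directed acyclic graph with $m$ edges and no isolated nodes. Its sources are inputs, its sinks are outputs, and its other $H\ge1$ nodes are hidden. For $w\in\mathbb R^m$, put $h_i=x_i$ at the inputs and

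$$h_j=\Big(\sum_{i\to j}w_{ij}h_i\Big)_+\quad(j\text{ hidden}),\qquad f_w^k(x)=\sum_{i\to k}w_{ik}h_i\quad(k\text{ an output}).$$

Biases are weights leaving an input fixed at $1$, and skip connections are allowed. Let $L$ be the largest number of edges on a path and $d$ the largest fan-in of a hidden neuron. The value $v_p(w)$ of an input-output path $p$ is the product of its weights. The vector of all such values is $v(w)$.

A *rescaling* sends $w_{ij}$ to $w_{ij}\lambda_j/\lambda_i$, where every $\lambda_j>0$ and $\lambda=1$ at inputs and outputs. A function of $w$ is *PSI* if no rescaling changes it.

**Definition 2.1.** A *sufficient system* of $N$ variables on an input set $\mathcal X$ is a continuous PSI map $z:\mathbb R^m\to\mathbb R^N$ such that $z(w)=z(w')$ implies $f_w=f_{w'}$ on $\mathcal X$.

### 2.2 PSI-flatness

Suppose a nonnegative empirical loss $\hat l$ is written as a function of PSI-variables $z$. Following [1], define

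$$F_\varepsilon(z)=\frac{\sup_{\|z'-z\|_2\le\varepsilon}\hat l(z')-\hat l(z)}{1+\hat l(z)},\qquad F_{\rm exp}(z,u)=\big|\mathbb E\,\hat l(z+u)-\hat l(z)\big|,$$

where $u$ is a random perturbation.

## 3 Analysis of Existing Variables

The failure of basis path values is visible in the network of Figure 1 in [1]. It has one hidden neuron, with incoming weights $w_1,w_2$ and outgoing weights $w_3,w_4$. The basis values are $v_1=w_1w_3$, $v_2=w_1w_4$ and $v_3=w_2w_3$.

First, $w$ and $-w$ have the same path values but generally compute different functions, even on nonnegative inputs.

Second, for positive weights the second output at $x=(0,1)$ is $v_2v_3/v_1$. Let $w=(t,1,t,1)$ with $t>0$. Use the loss $\|f(x)-y\|_2$ with $y=f_w(x)$, so that $w$ is a global minimum. Letting $v_1$ decrease to zero shows that $F_\varepsilon=\infty$ for all $\varepsilon\ge t^2$. Since $1/v_1$ is not integrable at zero, $F_{\rm exp}=\infty$ for every nondegenerate Gaussian perturbation.

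Any replacement for these variables is subject to a dimension bound.

**Proposition 3.1.** Suppose that for some $x_1,\dots,x_n\in\mathcal X$, the map $w\mapsto(f_w(x_i))_{i\le n}$ is $C^1$ near a point at which its Jacobian has rank $q$. Then every sufficient system on $\mathcal X$ has at least $q$ variables.

**Proof.** The evaluation map is injective on some $q$-dimensional disc through that point. Hence $z$ is injective on the disc, and invariance of domain gives $N\ge q$. ∎

The largest such rank is called the functional dimension. It is known to reach $m-H$ for a large class of architectures [14], so $m-H$ is the best general count one can hope for.

## 4 The Global PSI Space

We define the variables by three operations.

**Raising silent neurons.** Put $S_i=1$ at the inputs. For hidden $j$, put

$$S_j=\sum_{i\to j}S_i|w_{ij}|,\qquad c_j=\min_{i\to j}S_i(w_{ij})_- .$$

Let $\tilde w_{ij}=w_{ij}+c_j/S_i$ if $j$ is hidden and $c_j>0$, and let $\tilde w_{ij}=w_{ij}$ otherwise. This affects only neurons whose incoming weights are all negative. It raises those weights until one of them is zero.

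**Flows.** Put $s_i=1$ at the inputs and $r_k=1$ at the outputs. For hidden $j$, put

$$s_j=\sum_{i\to j}s_i(\tilde w_{ij})_+,\qquad r_j=\sum_{j\to k}|\tilde w_{jk}|\,r_k. \tag{1}$$

The *flow* on the edge $i\to j$ is $\varphi_{ij}=s_i\tilde w_{ij}r_j$. Write $\varphi_j=(\varphi_{ij})_{i\to j}$ for the flows entering $j$.

**Centering.** Let $\Lambda(t)=t_+-dL\,t_-$, applied entrywise. Let $P$ subtract from a vector the mean of its entries.

**Definition 4.1.** The *centered flows* $z(w)\in\mathbb R^m$ consist of the blocks

$$z_j=P\Lambda(\varphi_j)\quad(j\text{ hidden}),\qquad z_k=\varphi_k\quad(k\text{ an output}). \tag{2}$$

The *global PSI space* $Z\subset\mathbb R^m$ is the linear subspace in which every hidden block sums to zero.

The dimension of $Z$ is $m-H$, and computing $z(w)$ takes $O(m)$ operations. Let $\mathcal W^\circ$ be the set of weights for which every hidden neuron has a positive incoming weight and a nonzero outgoing weight.

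**Theorem 4.1.** On every architecture, the map $z:\mathbb R^m\to Z$ has the following properties.

**(a)** It is continuous, PSI and surjective. It commutes with every permutation of the hidden neurons that preserves the architecture.

**(b)** For all $w,w'\in\mathbb R^m$ and all $x\ge0$,
$$\|f_w(x)-f_{w'}(x)\|_1\le 7L\,\|x\|_\infty\,\|z(w)-z(w')\|_1 .$$

**(c)** For all $w$, we have $\|z(w)\|_1\le2dL^2\|v(w)\|_1$. If $w,w'\in\mathcal W^\circ$ and $w_{ij}w'_{ij}\ge0$ on every edge, then
$$\|z(w)-z(w')\|_1\le2dL^2\|v(w)-v(w')\|_1 .$$

**(d)** It induces a homeomorphism from $\mathcal W^\circ$ modulo rescaling onto an open subset of $Z$ whose complement has measure zero.

By (a) and (b), $z$ is a sufficient system of $m-H$ variables on the nonnegative orthant, and every point of $Z$ represents exactly one function there. Part (d) says that the sign regions of $\mathcal W^\circ$ fit together in a single Euclidean space. Part (c) controls the units. On same-sign pairs in $\mathcal W^\circ$, the bound in (b) is at most $14dL^3$ times the path bound of [4], and (b) also holds across sign changes.

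If the first layer of a multilayer perceptron has biases, any bounded input set can be translated into the orthant. The corresponding change of biases is linear, invertible and commutes with rescaling. For these networks, $m-H$ variables therefore suffice on every bounded input set.

The proof rests on a chart for a single neuron.

**Lemma 4.1.** Let $1\le a\le d$, $Y=\{u\in\mathbb R^a:\max_iu_i\ge0\}$ and $V=\{\zeta\in\mathbb R^a:\sum_i\zeta_i=0\}$. The map
$$u\mapsto(\zeta,\mu)=\Big(P\Lambda(u),\ \sum_i(u_i)_+\Big)$$
is a bijection from $Y$ onto $V\times[0,\infty)$. For $u,u'\in Y$,
$$\|u-u'\|_1\le\Big(1+\frac1L\Big)\big(2\|\zeta-\zeta'\|_1+|\mu-\mu'|\big).$$

We outline the proof of the theorem here. Complete proofs are in Appendix A.

**Sketch of Proof for Theorem 4.1.**

**Step 1.** The flows are continuous in $w$ and obey a conservation law. At each hidden neuron, the positive incoming flow equals the absolute outgoing flow.

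**Step 2.** The flows determine the output. When two networks are compared, conservation cancels the errors in their hidden activations.

**Step 3.** Centering forgets one number per neuron. Lemma 4.1 recovers it from the outgoing flow, working backward from the outputs. The slope $dL$ in $\Lambda$ limits the amplification of errors to $1+1/L$ per layer.

## 5 Flatness and Generalization Error Bounds

We now measure flatness in $Z$, with the Euclidean norm of $\mathbb R^m$. By Theorem 4.1, the empirical loss $\hat l$ and the expected loss $l$ are defined on all of $Z$. Both $F_\varepsilon$ and, for isotropic $u$, $F_{\rm exp}$ are invariant under rescalings and neuron permutations.

**Assumption 5.1.** All input coordinates lie in $[0,C]$.

**Assumption 5.2.** The loss is nonnegative and $C_L$-Lipschitz in the output for the Euclidean norm.

**Theorem 5.1.** Fix $\beta>0$, and let $u$ be a centered Gaussian vector in $Z$ with covariance $\beta^2I$. Under Assumptions 5.1 and 5.2, for every $z\in Z$ and every $\varepsilon>0$,

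$$F_\varepsilon(z)\le7CC_LL\sqrt m\,\varepsilon,\qquad F_{\rm exp}(z,u)\le7CC_LLm\beta .$$

Suppose also that the loss is at most $1$, and draw $n\ge8$ i.i.d. examples. With probability at least $1-\delta$, simultaneously for all $z\in Z$,

$$\mathbb E\,l(z+u)-\hat l(z)\le F_{\rm exp}(z,u)+\sqrt{\frac{\|z\|_2^2/(2\beta^2)+\log(2\sqrt n/\delta)}{2n}} .$$

The corresponding flatness bound in [1] is exponential in the depth and contains the $2L$-th power of a ratio of basis path values. It also requires $\varepsilon$ to be so small that no activation changes. The bound above, for the new variables, has none of these features. It does not assert that flatness alone implies generalization, since the KL term remains.

**Proof.** Theorem 4.1(b) gives $|\hat l(z')-\hat l(z)|\le7CC_LL\sqrt m\,\|z'-z\|_2$. Together with $\mathbb E\|u\|_2\le\beta\sqrt m$, this proves the first two bounds.

The PAC-Bayes theorem [15] with Pinsker's inequality says that for a fixed prior $\Pi$, with probability at least $1-\delta$, every posterior $Q$ satisfies
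$$\mathbb E_Q\,l\le\mathbb E_Q\,\hat l+\sqrt{\frac{\mathrm{KL}(Q\|\Pi)+\log(2\sqrt n/\delta)}{2n}}.$$
Take $\Pi$ to be the law of $u$ and $Q$ the law of $z+u$. Both are distributions over network functions, by surjectivity. Their KL divergence is $\|z\|_2^2/(2\beta^2)$. ∎

## 6 Inputs of Both Signs

Let $H_1$ be the number of hidden neurons fed directly by an input that may be negative. In a multilayer perceptron, these lie in the first hidden layer.

**Proposition 6.1.** There is a sufficient system of $m-H+H_1$ variables that satisfies the inequality in Theorem 4.1(b) for all such inputs.

The proof is at the end of Appendix A. The next theorem shows that some excess over $m-H$ can be unavoidable, and finds it exactly for shallow networks with one output.

**Theorem 6.1.** Consider the networks $f_w(x)=\sum_{j=1}^Ha_j(\alpha_j\cdot x)_+$, where $\alpha_j\in\mathbb R^d$ and $d\ge3$. The smallest sufficient system has exactly $m-H$ variables on the nonnegative orthant, and exactly $m-H+1$ variables on $\mathbb R^d$.

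**Proof.** Here $m-H=dH$.

*Upper bound on $\mathbb R^d$.* For each neuron $(\alpha,a)$, record the $d$ numbers
$$a\alpha^{1},\ \dots,\ a\alpha^{d-1},\qquad t=a(\|\alpha\|_2-\alpha^{d}),$$
where superscripts denote coordinates. Record also the single number $f_w(e_d)$. All these variables are continuous and PSI.

If $t\ne0$, then $a$ has the sign of $t$. So the first $d-1$ coordinates of $b=|a|\alpha$ are known. The equation $\|b\|_2-b^d=|t|$ gives
$$b^d=\frac{\sum_{i<d}(b^i)^2-t^2}{2|t|}.$$
Hence the contribution of this neuron is known.

If $t=0$, then $a=0$ or $\alpha$ is a nonnegative multiple of $e_d$. The neuron then contributes a multiple of $(x^d)_+$. Thus $f_w$ is known up to one multiple of $(x^d)_+$, and $f_w(e_d)$ determines it.

*Lower bound on $\mathbb R^d$.* Suppose that $z$ is sufficient with at most $dH$ variables. After padding and translating, $z$ takes values in $\mathbb R^{dH}$ and $z(0)=0$.

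For $u=(u_1,\dots,u_H)\in\mathbb R^{dH}$, take $a_j=\|u_j\|_2^{1/2}$ and $\alpha_j=u_j/a_j$, with $\alpha_j=0$ if $u_j=0$. These weights are continuous in $u$ and compute
$$f_u(x)=\sum_j(u_j\cdot x)_+\ge0.$$
Let $g(u)$ be their image under $z$. Then $g:\mathbb R^{dH}\to\mathbb R^{dH}$ is continuous and $g(0)=0$.

Let $G$ be the set of $u$ whose vectors $u_j$ are nonzero and pairwise linearly independent. Its complement is an algebraic set of codimension at least $d-1\ge2$. Hence $G$ is open, dense and connected.

Since its summands are convex, $f_u$ fails to be differentiable exactly on the hyperplanes $u_j^\perp$ with $u_j\ne0$. For $u\in G$ there are $H$ distinct hyperplanes, and the gradient jump at a generic point of $u_j^\perp$ has norm $\|u_j\|_2$. So if $u\in G$ and $g(u')=g(u)$, then $u'$ arises from $u$ by permuting the vectors and changing their signs.

This finite group acts freely on $G$. Consequently $g$ is locally injective on $G$, and each fiber meeting $G$ is a finite subset of $G$. By invariance of domain, $g$ is a local homeomorphism on $G$. Its local degree is $\pm1$ and locally constant, hence constant on $G$.

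Only $u=0$ gives $f_u=0$. Thus for some $\eta>0$ we have $\|g\|_2>\eta$ on the boundary of the open unit ball $B$. The Brouwer degree $\deg(g,B,y)$ is therefore the same for all $\|y\|_2<\eta$. Choose $u\in G\cap B$ so small that $y=g(u)$ is such a point. All preimages of $y$ have the same local degree, so the degree is nonzero.

It follows that every $y$ with $\|y\|_2<\eta$ is a value of $g$. By continuity of $z$ and sufficiency, every network with small enough weights then computes a nonnegative function. A small network computing a negative multiple of $(x^1)_+$ contradicts this.

*The orthant.* Theorem 4.1 gives the upper bound. For the lower bound, choose $u\in G$ whose hyperplanes all meet the open orthant. The same kink argument shows that the restriction of $f_{u'}$ to the orthant determines $u'$ among points near $u$. Invariance of domain gives $N\ge dH$. ∎

## 7 Conclusion

On nonnegative inputs, the sign restriction and the poles of basis path values can be removed without adding a variable. All networks of an architecture are represented in one Euclidean space of dimension $m-H$, on which the output is globally Lipschitz. On signed inputs this can fail, and for shallow networks with one output the cost is exactly one variable.

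Two questions remain open. We have not determined the exact count for deep networks on all of $\mathbb R^d$. We also do not know whether the factor $d$ in Theorem 4.1(c) can be removed while keeping (b).

## Appendix A. Proof of Theorem 4.1

**Proof of Lemma 4.1.** For $\zeta\in V$, the equation $P\Lambda(u)=\zeta$ means that $\Lambda(u)=\zeta-\tau\mathbf 1$ for some $\tau\in\mathbb R$. Equivalently,
$$u_+=(\zeta-\tau\mathbf1)_+,\qquad u_-=\frac{(\zeta-\tau\mathbf1)_-}{dL}.$$
Here $u\in Y$ if and only if $\tau\le\max_i\zeta_i$. The function $\tau\mapsto\sum_i(\zeta_i-\tau)_+$ is a strictly decreasing bijection from $(-\infty,\max_i\zeta_i]$ onto $[0,\infty)$. This proves bijectivity.

For the estimate, assume by symmetry that $\tau\ge\tau'$. Put $A=\|\zeta-\zeta'\|_1$, $B=A+|\mu-\mu'|$ and $q=(\zeta-\tau'\mathbf1)_+$. Then $\|q-u'_+\|_1\le A$. Since $q\ge u_+$ entrywise,
$$\|q-u_+\|_1=\sum_iq_i-\mu\le B .$$
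Hence $\|u_+-u'_+\|_1\le A+B$.

At an index maximizing $\zeta_i$ we have $\zeta_i\ge\tau\ge\tau'$, so that entry of $q-u_+$ equals $\tau-\tau'$. Thus $\tau-\tau'\le B$, and
$$\|u_--u'_-\|_1\le\frac{A+aB}{dL}\le\frac{A+B}{L}.$$
Adding the two bounds proves the lemma. ∎

We now prove the theorem. Let $\mathcal K$ be the set of $\varphi\in\mathbb R^m$ such that every hidden $j$ satisfies

$$\max_{i\to j}\varphi_{ij}\ge0,\qquad \sum_{i\to j}(\varphi_{ij})_+=\sum_{j\to k}|\varphi_{jk}|=:\mu_j. \tag{3}$$

### Step 1: The flow map is continuous, PSI and onto $\mathcal K$

If $c_j>0$, every edge $i\to j$ has $S_i>0$ and $w_{ij}\le\tilde w_{ij}\le0$, and at least one has $\tilde w_{ij}=0$. In particular, $|\tilde w|\le|w|$ entrywise and $s_i\le S_i$. A modified neuron outputs zero both before and after the change when $x\ge0$. Hence $f_{\tilde w}(x)=f_w(x)$ for $x\ge0$.

*The flows lie in $\mathcal K$.* By (1), both sums in (3) equal $s_jr_j$. If $c_j>0$, some $\tilde w_{ij}$ is zero. If $c_j=0$, some edge $i\to j$ has $w_{ij}\ge0$ or $S_i=0$, and the latter forces $s_i=0$. In every case some $\varphi_{ij}\ge0$.

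*Invariance.* A rescaling multiplies $S_j$ and $c_j$ by $\lambda_j$, so it acts on $\tilde w$ as it does on $w$. It then multiplies $s_i$ by $\lambda_i$ and $r_j$ by $1/\lambda_j$, leaving $\varphi_{ij}$ fixed. The construction uses no ordering of the neurons, so it commutes with their permutations.

*Continuity.* Expanding (1) gives

$$\varphi_e=\sum_{p\ni e}\Big(\prod_{e'\text{ before }e}(\tilde w_{e'})_+\Big)\,\tilde w_e\,\Big(\prod_{e'\text{ after }e}|\tilde w_{e'}|\Big), \tag{4}$$

where the products run along the input-output path $p$. The term for $p$ is at most $|v_p(w)|$ in absolute value, so it is continuous wherever $v_p(w)=0$. Near a point with $v_p(w)\ne0$, every edge $i\to j$ of $p$ has $S_i>0$. There $\tilde w_{ij}=w_{ij}+c_j/S_i$, with $c_j=0$ at outputs, and this is continuous. So every term of (4) is continuous everywhere.

*Surjectivity.* Given $\varphi\in\mathcal K$, set $(s_j,r_j)=(1,\mu_j)$ if $\mu_j>0$, and $(s_j,r_j)=(0,1)$ if $\mu_j=0$. Keep $s=1$ at inputs and $r=1$ at outputs. Let $o_i$ be the number of edges leaving $i$, and define

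$$w_{ij}=\begin{cases}\varphi_{ij}/r_j,&s_i=1,\\ 1/(o_ir_j),&s_i=0.\end{cases} \tag{5}$$

By (3), every hidden neuron has a nonnegative incoming weight, so $\tilde w=w$. Also $s_i=0$ implies $\varphi_{ij}=0$, so $s_iw_{ij}r_j=\varphi_{ij}$ on every edge. Finally,
$$\sum_{i\to j}s_i(w_{ij})_+=\frac{\mu_j}{r_j}=s_j,\qquad\sum_{j\to k}|w_{jk}|r_k=r_j .$$
The chosen $s$ and $r$ therefore satisfy (1), and $w$ has flow $\varphi$.

### Step 2: The output is Lipschitz in the flows

By homogeneity, assume that all input coordinates lie in $[0,1]$. Induction gives $0\le h_j\le s_j$.

Put $y_i=x_i$ at the inputs. For hidden $j$, put $y_j=h_j/s_j$ if $s_j>0$, and $y_j=0$ otherwise. Then $0\le y_j\le1$ and $h_j=s_jy_j$. Multiplying the equation of neuron $j$ in the network $\tilde w$ by $r_j\ge0$ gives

$$\mu_jy_j=\Big(\sum_{i\to j}\varphi_{ij}y_i\Big)_+,\qquad f_w^k(x)=\sum_{i\to k}\varphi_{ik}y_i .$$

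Use primes for the network $w'$. Put $t_j=|y_j-y_j'|$ and $\Delta_j=\|\varphi_j-\varphi_j'\|_1$. The incoming sum in (3) shows that $|\mu_j-\mu'_j|\le\Delta_j$. So for hidden $j$ and outputs $k$,

$$\mu_jt_j\le|\mu_jy_j-\mu_j'y_j'|+|\mu_j-\mu_j'|\le\sum_{i\to j}|\varphi_{ij}|t_i+2\Delta_j,$$

$$|f_w^k(x)-f_{w'}^k(x)|\le\sum_{i\to k}|\varphi_{ik}|t_i+\Delta_k .$$

Sum these inequalities over all hidden and output nodes. We have $t_i=0$ at the inputs. By the outgoing sum in (3), the terms $|\varphi_{ij}|t_i$ add up to $\sum_{i\text{ hidden}}\mu_it_i$, which cancels against the left side. After restoring the scale of $x$,

$$\|f_w(x)-f_{w'}(x)\|_1\le2\|x\|_\infty\|\varphi-\varphi'\|_1 . \tag{6}$$

### Step 3: Centering has a Lipschitz inverse

Given $z\in Z$, recover the flows in reverse topological order. At an output, $\varphi_k=z_k$. At a hidden neuron $j$, the outgoing flows are already known and determine $\mu_j$. Lemma 4.1 then gives exactly one $\varphi_j$ satisfying (2) and (3). Hence (2) is a bijection from $\mathcal K$ onto $Z$. Together with Step 1, this proves **(a)**.

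Put $\rho=1+1/L$ and $O_j=\sum_{j\to k}|\varphi_{jk}-\varphi'_{jk}|$. Since $|\mu_j-\mu_j'|\le O_j$, Lemma 4.1 gives
$$\Delta_j-\rho O_j\le2\rho\|z_j-z_j'\|_1\qquad(j\text{ hidden}).$$

Let $\ell(j)$ be the length of a longest path from an input to $j$, and put $b_j=L(\rho^{\ell(j)}-1)$. Then $b_j=0$ at the inputs and $0\le b_j\le1.72L$ everywhere. Every edge $i\to j$ satisfies $b_j-\rho b_i\ge1$. Since a hidden neuron has an outgoing edge, this also gives $\rho b_j\le1.72L$ for hidden $j$. Therefore

$$\begin{aligned}
\|\varphi-\varphi'\|_1&\le\sum_{i\to j}(b_j-\rho b_i)\,|\varphi_{ij}-\varphi_{ij}'|\\
&=\sum_{j\text{ hidden}}b_j(\Delta_j-\rho O_j)+\sum_{k\text{ output}}b_k\Delta_k\\
&\le3.44\,L\,\|z-z'\|_1 .
\end{aligned} \tag{7}$$

Combining (6) and (7) proves **(b)**.

### Step 4: The remaining claims

The map (2) is $2dL$-Lipschitz in $\ell_1$ and fixes zero. Each path has at most $L$ edges, so (4) gives $\|\varphi\|_1\le L\|v(w)\|_1$.

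On $\mathcal W^\circ$ we have $\tilde w=w$. For two such networks with a common weak sign pattern, each term of (4) is the path value times the same coefficient in $\{-1,0,1\}$. Hence $\|\varphi-\varphi'\|_1\le L\|v(w)-v(w')\|_1$. This proves **(c)**.

Let $Z^\circ$ be the set of $z\in Z$ for which every $\mu_j>0$. It is open by (7). For $w\in\mathcal W^\circ$, induction in (1) gives $s_j,r_j>0$, so $z(w)\in Z^\circ$. Rescaling $w$ by $\lambda_j=1/s_j$ turns it into the network (5). Conversely, for $z\in Z^\circ$, the network (5) lies in $\mathcal W^\circ$ and depends continuously on $z$. This gives the homeomorphism in **(d)**.

If $z\notin Z^\circ$, let $j$ be the last hidden neuron in topological order with $\mu_j=0$, and choose an edge $j\to k$. Then $\varphi_{jk}=0$. If $k$ is an output, a coordinate of $z_k$ vanishes, which happens on a null set. Otherwise $\mu_k>0$ and
$$\sum_{i\to k}(z_{ik}-z_{jk})_+=\mu_k .$$
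The right side depends only on blocks after $k$, and the left side is positively homogeneous in $z_k$. With the other blocks fixed, each ray in the space of $z_k$ contains at most one solution. Polar coordinates and Fubini's theorem show that this set is also null. There are finitely many edges $j\to k$, so (d) follows. ∎

**Proof of Proposition 6.1.** At each of the $H_1$ neurons, change the construction by setting
$$c_j=0,\qquad s_j=\sum_{i\to j}s_i|w_{ij}|,\qquad z_j=\varphi_j.$$
This adds $H_1$ variables. At these neurons, (3) is replaced by $\mu_j=\sum_i|\varphi_{ij}|=\sum_k|\varphi_{jk}|$.

All other hidden neurons receive nonnegative signals, so raising still preserves the function. Invariance and continuity follow as in Step 1, with some positive parts in (4) replaced by absolute values.

For $\|x\|_\infty\le1$, we still have $0\le h_j\le s_j$ and $|\mu_j-\mu'_j|\le\Delta_j$ at hidden neurons, and $|y_i|\le1$ at inputs and hidden neurons. So (6) holds. At the changed neurons $\Delta_j=\|z_j-z_j'\|_1$, so (7) holds too. ∎
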